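# A Short Proof of the Guarantee for Learned Acceleration of Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned initial guess for an iterative solver can be trained either on the error after a fixed number of steps or on the number of steps needed to reach a tolerance. Arisaka and Li showed, in a two-task Poisson problem, that the second objective improves as the training tolerance decreases and can outperform the first by any factor. We give a short, self-contained proof of their result. It needs no formula for the minimizer of the iteration count, because changing the tolerance adds the same constant to the costs of the parameters being compared. The argument also removes the original restriction on the task probability and doubles the admissible range of tolerances, which is then optimal.

## 1 Introduction

Simulation and design often call one iterative solver on many related inputs, so it is worthwhile to learn the solver's parameters from earlier calls. For example, Um et al. [3] and Sambharya et al. [4] learn initial guesses by differentiating through a fixed number of solver steps, and Khodak et al. [5] learn relaxation parameters across a sequence of linear systems.

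Arisaka and Li [1] pointed out that a small error after a fixed number of steps need not mean fast convergence, and they proposed to train on the iteration count itself. They later extended the method to legacy solvers [2]. Its theoretical justification is [1, Proposition 3.1], which makes three assertions about a two-task problem. The trained parameter has an identifiable limit as the tolerance vanishes, a tighter training tolerance is strictly better, and the advantage over error minimization is unbounded.

However, the only proof we know, that of [1, Appendix B], rests on explicit calculation. It finds two candidate minimizers, computes the task probability at which the optimum switches between them, and locates them relative to an interior maximum of the objective. We show that these calculations can be dropped. This paper makes two contributions:

1. In Section 3 and Appendix A, we prove all three assertions by direct comparison of costs. The only preparation is a rule for changing the tolerance and a short concavity lemma. We also recover the companion negative result [1, Proposition 2.2], stated in Section 2.
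2. We show that the second assertion holds for every task probability and on twice the original range of tolerances, and that this range cannot be enlarged.

## 2 Problem Formulation and Analysis of Error Minimization

### 2.1 The Two-task Poisson Problem

We begin with the model of [1, Section 2.2.2]. Let $A=\operatorname{tridiag}(-1,2,-1)$, and let $v_1,v_2$ be unit eigenvectors with eigenvalues $\mu_1<\mu_2$. Task $\tau_i$ asks for the solution of $Au=f_i$, where $f_i=c_i\mu_iv_i$ and $c_i>0$. The two tasks occur with probabilities $p$ and $1-p$, where $0<p<1$. The solver is the Jacobi iteration $u\mapsto u+\frac12(f_i-Au)$, started from $\omega f_i$. The parameter to be learned is $\omega\in\mathbb R$.

A Jacobi step multiplies the norm of an error along $v_i$ by $\rho_i=|1-\mu_i/2|$. The first task is the harder one:
$$0<\rho_2<\rho_1<1 .$$
This is automatic when $\mu_2<2$, which the formulas of [1] presuppose by taking $\log(1-\mu_i/2)$.

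Put
$$x_i=1/\mu_i,\qquad d=x_1-x_2>0,\qquad b_i=c_i\mu_i .$$
The solution of $\tau_i$ is $x_if_i$. Hence the initial error has norm
$$e_i(\omega)=b_i|\omega-x_i|,$$
and the error after $m$ steps has norm $\rho_i^m e_i(\omega)$.

As in [1, Section 3.1.1], the iteration count at tolerance $\epsilon>0$ is the least real $m\ge0$ with $\rho_i^me_i(\omega)\le\epsilon$. Write $\log^+s=\log\max\{s,1\}$ and
$$a_i=\frac1{\log(1/\rho_i)},\qquad w_1=pa_1,\qquad w_2=(1-p)a_2 .$$
The expected count, denoted $\mathbb E_{\tau\sim P}[\mathcal L_\epsilon(\tau;\omega)]$ in [1], is then
$$F_\epsilon(\omega)=w_1\log^+\frac{e_1(\omega)}{\epsilon}+w_2\log^+\frac{e_2(\omega)}{\epsilon}. \tag{1}$$
This function is continuous and tends to infinity with $|\omega|$, so it attains its minimum. Throughout, $\omega_\epsilon$ denotes an arbitrary minimizer.

### 2.2 Training on the Solution Error

The expected squared error after $m$ steps is $q_1(\omega-x_1)^2+q_2(\omega-x_2)^2$, where
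$$q_1=pb_1^2\rho_1^{2m},\qquad q_2=(1-p)b_2^2\rho_2^{2m}.$$
Its minimizer is the weighted mean
$$\hat\omega_m=x_2+\frac{q_1}{q_1+q_2}\,d. \tag{2}$$
The following result describes how this choice performs when it is judged by the iteration count.

**Proposition 2.1** ([1, Proposition 2.2]). *As $m\to\infty$, $\hat\omega_m\to1/\mu_1$. For each $\epsilon>0$, the cost $F_\epsilon(\hat\omega_m)$ is eventually nondecreasing in $m$. For any $\epsilon,M>0$, one can choose $c_1,c_2,p$ so that $F_\epsilon(\hat\omega_m)>M$ for all $m\ge0$.*

Thus training with many steps favors the hard task, however rare it is, and no choice of $m$ protects against a large cost.

## 3 A Direct Approach to the Guarantee

### 3.1 Training on the Iteration Count

Define
$$p_0=\frac{a_2}{a_1+a_2}=\frac{\log\rho_1}{\log\rho_1+\log\rho_2},\qquad
H=\frac{d}{1/b_1+1/b_2}=\frac{c_1c_2(\mu_2-\mu_1)}{c_1\mu_1+c_2\mu_2}.$$
We can now state the main result, which is proved in Appendix A.

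**Theorem 3.1.** *The following hold for every choice of minimizers.*

*(i) As $\epsilon\to0$, we have $\omega_\epsilon\to1/\mu_1$ if $p>p_0$, and $\omega_\epsilon\to1/\mu_2$ if $p<p_0$.*

*(ii) If $0<\epsilon\le\delta_2<\delta_1<H$, then*
$$F_\epsilon(\omega_{\delta_1})>F_\epsilon(\omega_{\delta_2}).$$

*(iii) For any $c>0$ and $\delta\ge\epsilon>0$, one can choose $c_1,c_2,p$ so that*
$$F_\epsilon(\hat\omega_m)>c\,F_\epsilon(\omega_\delta)\qquad\text{for all }m\ge0 .$$

Parts (i) and (iii) are the first and last assertions of [1, Proposition 3.1], with the same $p_0$. Part (ii) strengthens the middle assertion in two ways. First, [1] excludes an interval $(p_0,p_{\delta_1})$ of task probabilities, and we exclude none. Second, [1] requires $\delta_1<H/2$, and we require only $\delta_1<H$.

No larger bound can replace $H$. At the point $(b_1x_1+b_2x_2)/(b_1+b_2)$ both errors equal $H$. This point therefore minimizes $F_\delta$ for every $\delta\ge H$, and it can serve as both $\omega_{\delta_1}$ and $\omega_{\delta_2}$ when $\delta_1>\delta_2\ge H$.

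### 3.2 Comparison with the Original Proof

For (i), [1] computes the switching probability $p_\epsilon$ and takes its limit. We use a single inequality: the minimizer costs no more than the parameter that solves one task exactly.

For (ii), [1] orders the switching probabilities and then, in two cases, shows that both minimizers lie on one monotone branch of $F_\epsilon$. This is where the excluded interval and the factor $1/2$ enter. We observe instead that the two minimizers have the same cost difference at tolerance $\epsilon$ as at tolerance $\delta_2$, where one of them is optimal by definition. It no longer matters whether the optimum switches branches.

For (iii), [1] substitutes the explicit minimizers into a ratio of logarithms and takes a limit. We bound one cost by a constant and show that the other diverges.

Several ingredients come from earlier work. Formulas (1) and (2), the use of concavity, and the idea of a rare hard task with a large right-hand side are from [1]. So is the argument for the first two assertions of Proposition 2.1. The conclusion of Lemma A.1 can be read from the formulas in [1, Proposition B.3], although we prove it without them. It is also familiar that a warm start lowers a linear-convergence bound by a number of steps that does not depend on the tolerance; see, for example, the discussion of reported speed-ups in [6]. What we add is the use of this fact to transfer optimality from one tolerance to another, together with the comparisons that replace the explicit minimizers.

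## 4 Conclusion

The guarantee of Arisaka and Li follows from the logarithmic form of the iteration count and the definition of a minimizer, with one appeal to concavity. This route also shows that the restriction on the task probability was unnecessary, and it gives the optimal range of tolerances. Like the original result, the theorem concerns exact minimizers of the real-valued iteration count in the two-task model.

## References

[1] S. Arisaka and Q. Li. Principled acceleration of iterative numerical methods using machine learning. *ICML 2023*, PMLR 202:1041–1059. arXiv:2206.08594. Our numbering and comparisons refer to the arXiv version.

[2] S. Arisaka and Q. Li. Accelerating legacy numerical solvers by non-intrusive gradient-based meta-solving. *ICML 2024*. arXiv:2405.02952.

[3] K. Um, R. Brand, Y. Fei, P. Holl and N. Thuerey. Solver-in-the-loop: Learning from differentiable physics to interact with iterative PDE-solvers. *NeurIPS 2020*. arXiv:2007.00016.

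[4] R. Sambharya, G. Hall, B. Amos and B. Stellato. Learning to warm-start fixed-point optimization algorithms. *Journal of Machine Learning Research* 25, 2024. arXiv:2309.07835.

[5] M. Khodak, E. Chow, M.-F. Balcan and A. Talwalkar. Learning to relax: Setting solver parameters across a sequence of linear system instances. arXiv:2310.02246, 2023.

[6] R. Cao and X. Song. The norm, not the labels: Training and evaluating finite-element surrogates for stress analysis in the energy norm. arXiv:2611.14574, 2026.

## Appendix A. Proofs in Sections 2 and 3

We start with the rule for changing the tolerance. For $s\ge0$ and $t\ge1$ we have $\log^+(st)\le\log^+s+\log t$, with equality if $s\ge1$. Applying this to each term of (1) gives, for $0<\epsilon\le\delta$,
$$F_\epsilon(\omega)\le F_\delta(\omega)+(w_1+w_2)\log\frac\delta\epsilon,
\quad\text{with equality if }e_1(\omega),e_2(\omega)\ge\delta. \tag{3}$$

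**Lemma A.1.** *If $0<\delta<H$, then every minimizer $\omega_\delta$ of $F_\delta$ satisfies $\min_i e_i(\omega_\delta)=\delta$.*

*Proof.* The triangle inequality gives $e_1/b_1+e_2/b_2\ge d$, so $\max_i e_i\ge H>\delta$ everywhere. It therefore suffices to show that one of the errors at $\omega_\delta$ equals $\delta$. If neither does, the nonempty set $I=\{i:e_i(\omega)>\delta\}$ is constant for $\omega$ near $\omega_\delta$. Then $F_\delta$ is smooth there, and
$$F_\delta''(\omega_\delta)=-\sum_{i\in I}\frac{w_i}{(\omega_\delta-x_i)^2}<0,$$
which is impossible at a minimum. ∎

**Proof of Theorem 3.1.**

(i) The conditions $p>p_0$ and $p<p_0$ mean $w_1>w_2$ and $w_2>w_1$, respectively. Let $w_i>w_j$, where $\{i,j\}=\{1,2\}$. For $\epsilon\le b_jd$,
$$w_i\log^+\frac{e_i(\omega_\epsilon)}\epsilon\le F_\epsilon(\omega_\epsilon)\le F_\epsilon(x_i)=w_j\log\frac{b_jd}\epsilon .$$
Hence $e_i(\omega_\epsilon)\le\epsilon\,(b_jd/\epsilon)^{w_j/w_i}\to0$, that is, $\omega_\epsilon\to x_i=1/\mu_i$.

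(ii) By Lemma A.1, both errors are at least $\delta_2$ at each of $\omega_{\delta_1}$ and $\omega_{\delta_2}$. The equality case of (3) gives
$$F_\epsilon(\omega_{\delta_1})-F_\epsilon(\omega_{\delta_2})=F_{\delta_2}(\omega_{\delta_1})-F_{\delta_2}(\omega_{\delta_2}).$$
The smaller error at $\omega_{\delta_1}$ is $\delta_1\ne\delta_2$, so by the same lemma $\omega_{\delta_1}$ does not minimize $F_{\delta_2}$. Since $\omega_{\delta_2}$ does, the right-hand side is positive.

(iii) For $n\ge2$, take $p=n^{-2}$ and choose $c_1,c_2$ so that $b_1=n^2$ and $b_2=n$. For every $m\ge0$,
$$q_1=n^2\rho_1^{2m}\ge(n^2-1)\rho_2^{2m}=q_2 .$$
Thus (2) gives $e_2(\hat\omega_m)\ge nd/2$, and so
$$F_\epsilon(\hat\omega_m)\ge\frac34\,a_2\log^+\frac{nd}{2\epsilon}\qquad\text{for all }m\ge0. \tag{4}$$
On the other hand, $\log^+s\le s$ gives
$$F_\delta(\omega_\delta)\le F_\delta(x_2)=\frac{a_1}{n^2}\log^+\frac{n^2d}{\delta}\le\frac{a_1d}{\delta}.$$
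By (3) and $w_1+w_2\le a_1$, it follows that
$$F_\epsilon(\omega_\delta)\le a_1\Big(\frac d\delta+\log\frac\delta\epsilon\Big).$$
This bound is independent of $n$, while the bound in (4) tends to infinity. Any sufficiently large $n$ proves the claim. ∎

**Proof of Proposition 2.1.** Since $\rho_1>\rho_2$, the ratio $q_1/q_2$ increases to infinity with $m$. By (2), $\hat\omega_m$ lies in $(x_2,x_1)$ and increases to $x_1=1/\mu_1$. Hence $e_1(\hat\omega_m)\to0$ and $e_2(\hat\omega_m)$ increases. The first term of $F_\epsilon(\hat\omega_m)$ is therefore eventually zero, and the second is nondecreasing. The last assertion follows from (4). The same reasoning applies to integer iteration counts, because rounding up preserves zeros, weak inequalities and lower bounds. ∎
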